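# The Effect of Network Width on the Largest Step Size of Large-batch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch training relies on raising the step size together with the batch size. At a fixed minimizer, the largest stable step size of SGD grows linearly in the batch size and then saturates. A neural network, however, has many minimizers. We determine the largest step size at which *at least one* of them is linearly stable, for ReLU networks of depth $L$ and width $K$ trained with batch size $B$ on $d$-dimensional Gaussian inputs labelled by a fixed teacher. For two layers it is $\Theta(\min\{B/d,1\}^{1/2})$ at every width. For each fixed $L\ge3$ it is

$$\Theta\Big(\big[\min\{B/d,1\}\,\min\{B,K\}^2\,\min\{B,K^2\}^{L-3}\big]^{1/L}\Big).$$

Thus this step size follows the square-root scaling rule in two-layer networks, however wide. In deeper networks it follows the linear scaling rule up to $B\approx\min\{K,d\}$.

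## 1 Introduction

Distributed SGD communicates once per batch, which makes large batches attractive. Two rules are commonly used to adjust the step size to the batch size $B$: make it proportional to $B$ [1], or to $\sqrt B$ [2]. Neither fits all architectures [3].

The linear rule is justified as long as $B$ stays below a bound set by the *gradient diversity* [4]. Chen, Wang, Zhao, Papailiopoulos and Koutris [5] asked how this bound depends on the architecture. For linear networks with random Gaussian weights, they showed that a proxy for it is $\Omega(dK/(dL+K))$. They concluded that, for a fixed number of parameters, wide and shallow networks suit large batches best. Their experiments include ReLU networks, which their theorems do not cover.

Training does not end at random weights, though. It ends at one of a continuum of minimizers, whose gradient diversities differ widely. A step size that is too large for one minimizer may be fine for another. The architecture itself imposes a limit only when no minimizer is left. This suggests the following question:

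> *Given its width and depth, what is the largest step size that a network can support at batch size $B$, at any of its minimizers?*

**Our contribution.** We answer this question for fully-connected ReLU networks, using the standard notion of mean-square linear stability. At each depth, our upper and lower bounds match up to constants, uniformly in the width, the batch size and the input dimension.

Each layer contributes a factor $B^{1/L}$ to the step size until $B$ reaches a capacity specific to that layer. With two layers the capacities are $(d,1)$, and width plays no role. With more layers they are $(d,K,K^2,\dots,K^2,K)$.

The upper bound holds for every interpolating network under mild conditions on the data. The lower bound rests on an exact identity that splits a ReLU neuron into many rarely active ones. The splitting preserves the function, and the neurons that control it receive no backpropagated signal.

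We also show that flat minimizers of two-layer networks have bounded gradient diversity, whereas deeper networks have minimizers that are both flat and diverse.

By this measure, width helps only at large batch sizes, and only when there are at least two hidden layers.

## 2 Related Work

**Step size and batch size.** For least squares, the admissible step size grows linearly in $B$ and then saturates [6, 7]; see [8, 9] for exact thresholds. Linear stability of SGD was studied in [10, 11], and Mulayoff and Michaeli [12] found the exact mean-square threshold at a given minimizer. These results take the Hessian as given, while we optimize over all Hessians that an architecture can produce.

**Gradient diversity.** The effect of width and depth on the similarity of gradients at random weights is analyzed in [5, 13]. The largest usable step size from a random initialization is studied in [14]. Our upper bounds do not depend on the initialization.

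**Flattest minimizers.** Two works are closest to ours, and both use only the full-batch condition $\lambda_{\max}\le2/\eta$. Mulayoff and Michaeli [15] computed the least $\lambda_{\max}$ over all minimizers of a deep *linear* network with white inputs, and it does not depend on the width. Other input covariances are treated in [16]. Nacson et al. [17] showed that certain functions are stably realizable with two hidden ReLU layers but not with one. Our separation between these depths holds even for linear targets, and it comes with the exact rate in $K$ and $B$. To our knowledge this rate is new even for full batches.

**Borrowed ideas.** Rescaling layers changes the Hessian without changing the function [18]. Homogeneity has been used to bound parameter gradients from below [11, 19], and [19] builds flat interpolators in which different examples activate different neurons. Addressing $K^2$ groups of inputs through two layers of width $K$ is familiar from work on memorization [20].

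## 3 Setup and Preliminaries

**Fully-connected networks.** As in [5], a network has weights $\mathbf w=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{K_\ell\times K_{\ell-1}}$, $K_0=d$, $K_L=1$, and no biases. Unless stated otherwise, all hidden widths equal $K$. With $\sigma(z)=\max\{z,0\}$, let

$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad \hat y=z_L .$$

Backpropagation, with the convention $\sigma'(0)=0$, computes $\delta_L=1$ and $\delta_\ell=\sigma'(z_\ell)\odot W_{\ell+1}^\top\delta_{\ell+1}$. The gradient of $\hat y$ is $g=(g_1,\dots,g_L)$, where $g_\ell=\delta_\ell h_{\ell-1}^\top$. Unmarked norms are Euclidean or Frobenius.

**Data.** Let $d\ge4$. The training inputs are $n$ independent draws from $\mathcal N(0,I_d)$, and $\mathbb E$ averages over them. We also allow $n=\infty$, meaning that inputs are drawn afresh from the Gaussian. The loss is $f=\frac12(\hat y-y)^2$.

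The labels $y=y(x)$ come from a teacher ReLU network of depth $L$ and hidden width $k\le K$, which stays fixed as $K$ grows. We normalize it so that $\|W^*_\ell\|_{\rm op}\le1$ for all $\ell$. This loses nothing, since multiplying the labels by $\mu>0$ multiplies all step-size thresholds by $\mu^{-2(L-1)/L}$. We assume that, for some $\beta\in(0,1]$,

$$\Pr_{x\sim\mathcal N(0,I_d)}\big(|y(x)|\ge\beta\ \text{ and }\ |y(-x)|\ge\beta\big)\ge\beta .\tag{1}$$

Such a $\beta$ exists whenever the teacher is nonzero on more than half of the space. Linear labels, as in the synthetic experiments of [5], are covered with $k=2$ and an absolute constant $\beta$.

Throughout, $c$, $C$ and the constants in $\Theta(\cdot)$ are positive and depend only on $k$ and $\beta$, unless we say that the depth is fixed.

**Mini-batch SGD and stability.** Each iteration samples $B$ examples with replacement and moves by $-\eta$ times their average gradient. In the notation of [5], $\eta=B\gamma$. A *minimizer* is a $\mathbf w$ with zero loss. Linearizing the iteration at a minimizer gives

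$$v_{t+1}=\Big(I-\frac\eta B\sum_{i=1}^B g(x_{t,i})g(x_{t,i})^\top\Big)v_t .\tag{2}$$

**Definition 1.** A minimizer is *stable* for $(\eta,B)$ if $\sup_t\mathbb E\|v_t\|^2<\infty$ for every $v_0$. The *largest step size* $\eta^*(B)$ is the supremum of those $\eta$ for which some minimizer is stable for $(\eta,B)$.

At a minimizer, write $H=\mathbb E[gg^\top]$ for the Hessian, $\lambda$ for its top eigenvalue and $T$ for its trace. The following conditions are standard; see [7, 10, 12]. Appendix A includes a proof.

**Lemma 1.**

(a) If a minimizer is stable, then $\eta\lambda\le2$ and $\eta T\le2B$.

(b) If $\mathbb E[\|g\|^2gg^\top]\preceq\rho H$ and $\eta(\lambda+\rho/B)\le2$, then it is stable.

**Gradient diversity near a minimizer.** The batch size bound of [4, 5] is $\mathbb E\|\nabla f\|^2/\|\mathbb E\nabla f\|^2$. In (2), the gradient of one example at displacement $v$ is $\langle g,v\rangle g$. The bound that holds at all displacements is therefore

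$$B_{\rm loc}(\mathbf w)=\inf_{v:\,Hv\ne0}\frac{\mathbb E[\langle g,v\rangle^2\|g\|^2]}{\|Hv\|^2}.$$

## 4 Main Results

Theorems 1 and 2 hold for $n=\infty$. For finite $n$, they hold with probability tending to one as $n\to\infty$ with the other parameters fixed. The proofs are in the appendices.

**Warmup: 2-layer networks.** With one hidden layer, the width drops out.

**Theorem 1.** *If $L=2$, then for all $K\ge k$ and $B\ge1$,*

$$\eta^*(B)=\Theta\Big(\sqrt{\min\{B/d,1\}}\Big).$$

The reason is that ReLU features are nonnegative, so the gradients of the output layer share a common direction. Batching therefore helps only the first layer. Rescaling the two layers spreads the first layer's gain of $B$ over both, which leaves $\sqrt B$.

**Multilayer networks.** Our main result shows that a second hidden layer makes width useful.

**Theorem 2.** *Let $L\ge3$, $K\ge k$, $B\ge1$, and*

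$$\Psi=\Big[\min\{B/d,1\}\,\min\{B,K\}^2\,\min\{B,K^2\}^{L-3}\Big]^{1/L}.$$

*Then $c\,\Psi/L\le\eta^*(B)\le C\,\Psi$. If $B\le K^2$, then $\eta^*(B)=\Theta(\Psi/L)$.*

For example, when $K\le d\le K^2$, the largest step size passes through four regimes:

| Batch size | $B\le K$ | $K\le B\le d$ | $d\le B\le K^2$ | $B\ge K^2$ |
|---|---|---|---|---|
| Exponent of $B$ in $\Psi$ | $1$ | $1-2/L$ | $1-3/L$ | $0$ |

We draw three conclusions. First, width does nothing for serial SGD, since $\eta^*(1)=\Theta(d^{-1/L}/L)$. Its effect is to extend the range of the linear scaling rule, up to $B\approx\min\{K,d\}$.

Second, at fixed depth the largest step size for very large batches is $\Theta(K^{2-4/L})$. The proof also shows that the least top eigenvalue over all minimizers is $\Theta(K^{-2+4/L})$. For linear networks this eigenvalue does not depend on the width [15].

Third, fix the number of parameters at $p\ge d^2$. At each fixed depth $L\ge2$, the total gain from batching is

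$$\sup_B\frac{\eta^*(B)}{\eta^*(1)}=\Theta\big(p\,(d/p^2)^{1/L}\big).$$

This equals $d^{1/2}$, $(dp)^{1/3}$ and $(dp^2)^{1/4}$ for $L=2,3,4$. Deeper networks gain more, which reverses the ordering found in [5] at random weights.

The upper bounds do not need a teacher. They also hold for arbitrary $\pm1$ labels on $n\ge Cd$ Gaussian inputs, with probability at least $0.99$. They also allow the first hidden layer to be arbitrarily wide (Appendix A).

**Gradient diversity at flat minimizers.** Large batches have been observed to lead to sharp minimizers [21]. Our last result relates sharpness, measured by $T$, to gradient diversity and to the step size. Let $T^*$ be the infimum of $T$ over all minimizers.

**Theorem 3.** *Let $n=\infty$. Then $T^*=\Theta(Ld^{1/L})$, and the following hold.*

*(i) If $L=2$, every minimizer satisfies $B_{\rm loc}(\mathbf w)\le C\,(T/T^*)^2$.*

*(ii) If $L\ge3$ and $\|\nabla_xy\|\ge\beta$ almost everywhere, some minimizer has $T\le CT^*$ and*

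$$B_{\rm loc}(\mathbf w)\ge\frac{c}{1/d+1/K+L/K^2}.$$

*(iii) Every minimizer that is stable at step size $\eta$, for any batch size, has $T\ge c^L\,d\,\eta^{L-1}/K^{2(L-2)}$.*

Stability is normally used to bound sharpness from above, but (iii) bounds it from below. In a two-layer network with $B\le d$, every minimizer that is stable at a step size of order $\eta^*(B)$ is $\Omega(\sqrt B)$ times sharper than the flattest one.

## 5 Conclusion

We have determined how the width and depth of a ReLU network limit the step size of mini-batch SGD. The linear and square-root rules both arise from one formula, a geometric mean over the layers.

The results have limits. They concern linear stability, and do not measure the speed of convergence. The minimizers that we construct contain large weights, and we do not show that SGD reaches them from a random initialization. For $B>K^2$, our bounds differ by a factor of order $L$. Finally, the model has no biases, and a trainable output bias would add the constraint $\eta\le2$. It would be interesting to know whether step-size warm-up drives deep networks toward the sparse activation patterns that attain the bound.

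## A Proofs for the Upper Bounds

### A.1 Notations and Models

In this appendix the hidden widths are arbitrary. Let $T_\ell=\mathbb E\|g_\ell\|^2$, so that $T=\sum_\ell T_\ell$. Define the capacities

$$R_1=d,\qquad R_2=K_2,\qquad R_\ell=K_{\ell-1}K_\ell\quad(3\le\ell\le L),$$

and let

$$\Psi=\Big(\frac1d\prod_{\ell=1}^L\min\{B,R_\ell\}\Big)^{1/L}.$$

For equal widths and $L\ge3$ this is the $\Psi$ of Theorem 2. For $L=2$ we have $R_2=1$, so $\Psi=\sqrt{\min\{B/d,1\}}$.

We allow any data distribution with finite fourth moments. For $\alpha\in(0,1]$, let $\mathcal E=\{|y|\ge\alpha,\ \|x\|\ge\alpha\sqrt d\}$. Call the distribution *$\alpha$-spread* if every unit vector $u$ satisfies

$$\mathbb E\langle u,x\rangle^2\le2\qquad\text{and}\qquad\mathbb E\big[\sigma(\langle u,x\rangle)\mathbf 1_{\mathcal E}\big]\ge\alpha .$$

We use two elementary facts. Since $\sigma(z)=z\sigma'(z)$, we have $\langle\delta_\ell,h_\ell\rangle=\langle\delta_\ell,z_\ell\rangle=\langle\delta_{\ell+1},z_{\ell+1}\rangle$ for $\ell<L$. Hence

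$$\langle\delta_\ell,h_\ell\rangle=\hat y\quad(1\le\ell<L),\qquad\langle g_1,W_1\rangle=\hat y .\tag{3}$$

Also, for any orthogonal projection $\Pi$ of rank $R$ on parameter space,

$$\mathbb E\|\Pi g\|^2=\operatorname{tr}(\Pi H)\le\min\{T,R\lambda\}.\tag{4}$$

### A.2 Some Helper Lemmas

*Proof of Lemma 1.* Let $Q$ be the random matrix in (2). Then

$$\mathbb EQ^2=I-2\eta H+\eta^2\Big(1-\frac1B\Big)H^2+\frac{\eta^2}B\,\mathbb E[\|g\|^2gg^\top].\tag{5}$$

Under the hypotheses of (b), this gives $\mathbb EQ^2\preceq I$, so $\mathbb E\|v_t\|^2$ is nonincreasing.

For (a), the mean $(I-\eta H)^tv_0$ must stay bounded, so $\eta\lambda\le2$. Next, the map $\mathcal Q(X)=\mathbb E[QXQ]$ is self-adjoint for the Frobenius inner product, and stability makes the sequence $\mathcal Q^t(I)$ bounded. So $I$ lies in the span of the eigenvectors of $\mathcal Q$ with eigenvalues in $[-1,1]$, and therefore $\langle I,\mathcal Q(I)\rangle\le\langle I,I\rangle$. Taking traces in (5) gives $\eta\,\mathbb E\|g\|^4\le2BT$. Finally, $\mathbb E\|g\|^4\ge T^2$. ∎

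**Lemma 2.** *Under (1), the Gaussian distribution is $\alpha$-spread with $\alpha=\beta^2/32$. So is the empirical distribution, with probability tending to one as $n\to\infty$.*

*Proof.* Let $\mathcal G\subseteq\mathcal E$ be the intersection of the event in (1) with $\{\|x\|\ge\alpha\sqrt d\}$. Since $\mathbb E\|x\|^{-2}=1/(d-2)$, Markov's inequality gives $\Pr(\|x\|<\alpha\sqrt d)\le2\alpha^2\le\beta/4$. Also $\Pr(|\langle u,x\rangle|<\beta/4)\le\beta/4$. The event $\mathcal G$ is invariant under $x\mapsto-x$, so

$$\mathbb E\big[\sigma(\langle u,x\rangle)\mathbf 1_{\mathcal G}\big]=\tfrac12\,\mathbb E\big[|\langle u,x\rangle|\mathbf 1_{\mathcal G}\big]\ge\frac12\cdot\frac\beta4\cdot\frac\beta2=2\alpha .$$

Both conditions thus hold with a factor of two to spare. The uniform law of large numbers over the unit sphere transfers them to the sample. ∎

For $\pm1$ labels, $\mathcal E$ does not depend on the labels, and the same computation applies with $\beta=1$. For $n\ge d$, both empirical averages have expected uniform error $O(\sqrt{d/n})$. This follows from the standard bound on Gaussian sample covariances for the first, and from symmetrization and contraction for the second. Hence $n\ge Cd$ samples suffice with probability $0.99$.

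### A.3 Main Proof

**Proposition 1.** *For $\alpha$-spread data there is $c=c(\alpha)>0$ such that every minimizer satisfies*

$$\min\{T,d\lambda\}\cdot\min\{T,K_2\lambda\}\cdot\prod_{\ell=3}^LT_\ell\ \ge\ c^Ld .\tag{6}$$

*Proof.* Let $m\in\mathbb R^{K_1}$ be the vector of row norms of $W_1$, and let $\omega=\|m\|=\|W_1\|$. The labels are not identically zero, so $\omega>0$. Writing $u_j$ for the normalized nonzero rows, set

$$q(x)=\frac{\langle m,h_1\rangle}{\omega^2}=\sum_j\frac{m_j^2}{\omega^2}\,\sigma(\langle u_j,x\rangle).$$

This is a convex combination, so $\mathbb E[q\mathbf 1_{\mathcal E}]\ge\alpha$ and $\mathbb Eq^2\le2$. Let $\mathcal F=\mathcal E\cap\{q\ge\alpha/2\}$. Then $\mathbb E[q\mathbf 1_{\mathcal F}]\ge\alpha/2$, and Cauchy–Schwarz gives $\Pr(\mathcal F)\ge\alpha^2/8$.

*The first layer.* By (3),

$$\alpha^4/8\le\mathbb Ey^2=\mathbb E\langle g_1,W_1\rangle^2\le\lambda\omega^2 .$$

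Also by (3), $|y|\,\|x\|\le\|\delta_1\|\|h_1\|\|x\|=\|g_1\|\|h_1\|$. Since $\mathbb E\|h_1\|^2\le2\omega^2$, Cauchy–Schwarz gives

$$(\alpha^4/8)^2\,d\le\big(\mathbb E|y|\,\|x\|\big)^2\le2T\omega^2 .$$

Together these yield

$$\omega^2\min\{T,d\lambda\}\ge\alpha^8d/128 .\tag{7}$$

*The second layer.* Project $g_2=\delta_2h_1^\top$ onto the $K_2$-dimensional space $\{a\,m^\top:a\in\mathbb R^{K_2}\}$. The projection has norm $\omega q\|\delta_2\|$. By (4),

$$\min\{T,K_2\lambda\}\ge\omega^2\,\mathbb E\big[q^2\|\delta_2\|^2\big].\tag{8}$$

*The remaining layers.* Regroup the factors and use $\delta_L=1$ and (3). On $\mathcal F$ we get

$$q^2\|\delta_2\|^2\prod_{\ell=3}^L\|g_\ell\|^2=q^2\prod_{\ell=2}^{L-1}\|\delta_\ell\|^2\|h_\ell\|^2\ge q^2y^{2(L-2)}\ge(\alpha/2)^{2(L-1)} .$$

Hölder's inequality with $L-1$ equal exponents now gives

$$\mathbb E\big[q^2\|\delta_2\|^2\big]\prod_{\ell=3}^LT_\ell\ge\Big(\Pr(\mathcal F)\,\frac{\alpha^2}4\Big)^{L-1}\ge\Big(\frac{\alpha^4}{32}\Big)^{L-1}.\tag{9}$$

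When (7), (8) and (9) are combined, $\omega$ cancels and (6) follows. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Lemma 2 lets us apply Proposition 1. By (4), $T_\ell\le\min\{T,R_\ell\lambda\}$ for $\ell\ge3$. At a stable minimizer, Lemma 1(a) gives $\min\{T,R\lambda\}\le2\min\{B,R\}/\eta$ for every $R$. So (6) implies

$$c^Ld\le(2/\eta)^L\prod_{\ell=1}^L\min\{B,R_\ell\},$$

that is, $\eta\le C\Psi$.

It remains to gain a factor $1/L$ when $B\le K^2$ and $L\ge4$. For the middle layers, use instead the inequality of arithmetic and geometric means:

$$\prod_{\ell=3}^{L-1}T_\ell\le\Big(\frac T{L-3}\Big)^{L-3}\le\Big(\frac{2B}{\eta(L-3)}\Big)^{L-3}.$$

This improves the bound on $\eta$ by the factor $(L-3)^{-(L-3)/L}\le C/L$. ∎

## B Proofs for the Lower Bounds

### B.1 Notations and Models

Until the last paragraph of this appendix, $x$ is Gaussian. Starred quantities refer to the teacher. Let $U$ be a subspace of dimension $r=\max\{4,\operatorname{rank}W_1^*\}\le k+3$ that contains the rows of $W_1^*$, and let $P$ be the orthogonal projection onto $U$. Our normalization gives

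$$\|z^*_\ell\|\le\|Px\|,\qquad\|\delta^*_\ell\|\le1 .$$

A *gate tree* is a complete binary tree with a nonzero linear form $\phi_\nu(x)=\phi_\nu(Px)$ at each internal node $\nu$. The two edges below $\nu$ carry the *gates* $\sigma(\phi_\nu)$ and $\sigma(-\phi_\nu)$. At every $x$, at least one of these two gates is zero.

Each node has a *sign* $s_\nu$ and a *penalty* $\theta_\nu(x)\ge0$:

- For a leaf, $s_\nu=1$, and $\theta_\nu$ is the sum of the gates on the path from the root to $\nu$.
- For an internal node, $s_\nu=-1$, and $\theta_\nu$ is that path sum plus both gates directly below $\nu$.

The *cell* of a leaf is the set $\{\theta_\nu=0\}$. The cells partition the space up to null sets.

### B.2 Some Helper Lemmas

The first lemma will let us split a neuron. Its second part is the reason that the gates receive no backpropagated signal.

**Lemma 3.** *Fix a gate tree, a point $x$, and any function $F:\mathbb R\to\mathbb R$.*

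*(a) $\sum_\nu s_\nu F(\theta_\nu)=F(0)$.*

*(b) If a gate $e$ is nonzero at $x$, then $\sum s_\nu F(\theta_\nu)=0$, where the sum runs over the nodes whose penalty includes $e$.*

*Proof.* We claim that the sum of $s_\nu F(\theta_\nu)$ over the subtree rooted at any node equals $F(a)$, where $a$ is the path sum to that node. This is clear for a leaf. For an internal node with gate values $b,b'$, induction gives

$$F(a+b)+F(a+b')-F(a+b+b').$$

This equals $F(a)$ because $b=0$ or $b'=0$. Applying the claim to the root proves (a).

For (b), let $e$ have value $b\ne0$ and lie directly below a node with path sum $a$. The other gate below that node is zero. The penalties that include $e$ are those of the node itself and of the subtree below $e$. They contribute $-F(a+b)$ and $F(a+b)$, respectively. ∎

**Lemma 4.** *For every power of two $N\ge1$, there are two gate trees with $N$ leaves each, and a number $M>0$, such that the sets $A_\nu=\{x:M\theta_\nu(x)<\|Px\|\}$ satisfy the following.*

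*(a) Every $x$ lies in at most $2r-1$ of the sets $A_\nu$ of each tree.*

*(b) $\Pr(A_\nu)\le2/N$ for all $\nu$, and $\Pr(A_\nu\cap A_{\nu'})\le2/N^2$ whenever $\nu$ and $\nu'$ belong to different trees.*

*Proof.* The case $N=1$ is trivial. Otherwise choose two orthogonal planes in $U$, one for each tree. Divide each plane into $N$ equal sectors by repeated bisection with lines through the origin. This gives two gate trees whose cells have probability $1/N$, with cells of different trees independent.

These probabilities depend continuously on the forms. We may therefore perturb the forms within $U$ so that any $r$ forms of the same tree are linearly independent, while the cells still satisfy the bounds in (b) strictly.

By compactness of the unit sphere of $U$, there is $\tau>0$ such that at every $x$, at most $r-1$ nodes of each tree satisfy $|\phi_\nu(x)|<\tau\|Px\|$. Call these nodes *tight* at $x$.

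Let $M\ge1/\tau$. If $x\in A_\nu$, then every gate in $\theta_\nu$ is less than $\tau\|Px\|$. So an internal node with $x\in A_\nu$ is tight. Likewise, the paths to the leaves with $x\in A_\nu$ can branch only at tight nodes, so there are at most $r$ such leaves. This proves (a).

As $M\to\infty$, the set $A_\nu$ decreases to $\{\theta_\nu=0,\ Px\ne0\}$. Up to a null set, this is the cell of $\nu$ for a leaf, and it is empty for an internal node. So (b) holds for large $M$. ∎

### B.3 Main Proof

**Proposition 2.** *Let $t_1,\dots,t_L>0$ have product $d$. There is a network of width $K$ that agrees with the teacher at every $x$ and satisfies*

$$\lambda\le C\sum_\ell\frac{t_\ell}{R_\ell},\qquad T\le C\sum_\ell t_\ell,\qquad\mathbb E[\|g\|^2gg^\top]\preceq C\Big(\sum_\ell t_\ell\Big)H .$$

*Moreover, $\|g_1\|^2=(t_1/d)\,\|\delta_1^*\|^2\|x\|^2$. The constant $C$ depends only on $k$.*

*Proof.* If $L=2$, let $N=1$. Otherwise let $N$ be the largest power of two with $k(2N-1)+4(N-1)\le K$. It exists because $K\ge k$, and maximality gives $N\ge K/(4k+8)$.

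Take the trees of Lemma 4. Assign them alternately to layers $2,\dots,L-1$, and assign the one-node tree to layers $1$ and $L$.

*The network.* It has two kinds of neurons.

Every hidden layer contains $4(N-1)$ *gate neurons*, which output $\varepsilon$ times the gates of the two trees. Layer 1 computes them from $x$. Later layers copy them using

$$\varepsilon\sigma(\phi)=\sigma\big(\varepsilon\sigma(\phi)-\varepsilon\sigma(-\phi)\big).$$

Choose $\varepsilon>0$ so small that the vector of gate outputs has norm at most $\|Px\|/N$.

Layer $\ell$ also contains a *main neuron* $(i,\nu)$ for each teacher neuron $i$ and each node $\nu$ of that layer's tree. In layer 1 these are the teacher's neurons. For $\ell\ge2$, neuron $(i,\nu)$ receives weight $s_{\nu'}W^*_{\ell,i,i'}$ from each main neuron $(i',\nu')$ of the previous layer. It receives weight $-M/\varepsilon$ from each gate neuron of the previous layer that occurs in $\theta_\nu$.

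All other weights are zero, including those of any unused neurons.

*The forward pass.* We claim that neuron $(i,\nu)$ of layer $\ell$ has pre-activation $z^*_{\ell,i}-M\theta_\nu$. This holds for $\ell=1$. If it holds in a hidden layer $\ell$, then Lemma 3(a) gives

$$\sum_\nu s_\nu\,\sigma(z^*_{\ell,i}-M\theta_\nu)=\sigma(z^*_{\ell,i}),$$

so it holds in layer $\ell+1$. In particular $\hat y=y$ everywhere.

*The backward pass.* Let $b_\ell=W_{\ell+1}^{*\top}\delta^*_{\ell+1}$. We claim that in each hidden layer the gate neurons have $\delta=0$, and that

$$\delta_{\ell,(i,\nu)}=s_\nu\,\sigma'(z^*_{\ell,i}-M\theta_\nu)\,b_{\ell,i},\qquad\sum_\nu\delta_{\ell,(i,\nu)}=\delta^*_{\ell,i}.\tag{10}$$

We use downward induction. The second formula holds at the output. The second formula in layer $\ell+1$ gives the first in layer $\ell$, and the first gives the second by Lemma 3(a).

A gate neuron in layer $L-1$ has no outgoing weights, and a gate neuron with output zero has $\sigma'=0$. Any other gate neuron $e$ of layer $\ell$ receives nothing from the gate neurons of layer $\ell+1$, by induction. From the main neurons it receives

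$$-\frac M\varepsilon\sum_ib_{\ell+1,i}\sum_{\nu:\ e\text{ occurs in }\theta_\nu}s_\nu\,\sigma'(z^*_{\ell+1,i}-M\theta_\nu),$$

which is zero by Lemma 3(b). This proves the claim. Thus the large weights $M/\varepsilon$ do not appear in $g$.

*Bounds for each layer.* In the first layer, $\|g_1\|=\|\delta_1^*\|\|x\|\le\|x\|$. For any matrix $V$,

$$\mathbb E\langle g_1,V\rangle^2\le\mathbb E\|Vx\|^2=\|V\|^2.\tag{11}$$

Let $\kappa=k(2r-1)$. A hidden main neuron $(i,\nu)$ has $0\le h\le\|Px\|$ and $|\delta|\le1$, and both vanish outside $A_\nu$. By Lemma 4(a), at most $\kappa$ main neurons of a layer are active at once. So for $\ell\ge2$,

$$\|g_\ell\|^2\le\kappa(\kappa+1)\|Px\|^2.\tag{12}$$

Write $g_\ell=g'_\ell+g''_\ell$, where $g'_\ell$ keeps the columns of the main neurons and $g''_\ell$ those of the gate neurons. By the choice of $\varepsilon$,

$$\mathbb E\langle g''_\ell,V\rangle^2\le\kappa r\|V\|^2/N^2 .$$

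At each $x$, the matrix $g'_\ell$ has at most $\kappa^2$ nonzero entries, each of size at most $\|Px\|$. The entry joining $(i',\nu')$ to $(i,\nu)$ vanishes outside $A_\nu\cap A_{\nu'}$. This event depends only on the direction of $Px$, so it is independent of $\|Px\|$. Applying Cauchy–Schwarz over the nonzero entries gives

$$\mathbb E\langle g'_\ell,V\rangle^2\le\kappa^2r\,\|V\|^2\max_{\nu,\nu'}\Pr(A_\nu\cap A_{\nu'}).$$

If $L=2$, the maximum is at most $1$. If $L\ge3$, Lemma 4(b) bounds it by $2/N$ for $\ell\in\{2,L\}$. For $2<\ell<L$ it is at most $2/N^2$, because adjacent layers use different trees. In all cases,

$$\mathbb E\langle g_\ell,V\rangle^2\le C\|V\|^2/R_\ell\qquad(\ell\ge2).\tag{13}$$

*Rescaling.* Let $a_1=t_1/d$ and $a_\ell=t_\ell$ for $\ell\ge2$, so that $\prod_\ell a_\ell=1$. Replace each $W_\ell$ by $a_\ell^{-1/2}W_\ell$. The function is unchanged, and $g_\ell$ is multiplied by $a_\ell^{1/2}$. This gives the formula for $\|g_1\|^2$.

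The top eigenvalue of a positive semidefinite block matrix is at most the sum of those of its diagonal blocks. So (11) and (13) give the bound on $\lambda$. By (12),

$$\|g\|^2\le\frac{t_1}d\|x\|^2+C\Big(\sum_{\ell\ge2}t_\ell\Big)\|Px\|^2,\tag{14}$$

which gives the bound on $T$.

*Fourth moments.* Fix $v$ and let $\xi(x)=\langle g(x),v\rangle$. This function is positively homogeneous of degree one. The norm and direction of $x$ are independent, so

$$\mathbb E[\|x\|^2\xi^2]=(d+2)\,\mathbb E\xi^2.\tag{15}$$

For $\ell\ge1$, both $h_\ell$ and $\delta_\ell$ depend only on $Px$. Hence $\xi=\xi_0(Px)+\langle\psi(Px),x-Px\rangle$, where $\xi_0$ is homogeneous of degree one, and $\psi$ takes values in $U^\perp$ and is homogeneous of degree zero. Averaging first over $x-Px$ gives

$$\mathbb E[\|Px\|^2\xi^2]=(r+2)\,\mathbb E\xi_0^2+r\,\mathbb E\|\psi\|^2\le(r+2)\,\mathbb E\xi^2 .$$

Combined with (14) and (15), this yields $\mathbb E[\|g\|^2\xi^2]\le C(\sum_\ell t_\ell)\,\mathbb E\xi^2$, as required. ∎

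The construction does not exploit the convention $\sigma'(0)=0$. If the teacher's pre-activations are nonzero almost everywhere, then so are those of all main and gate neurons, for all but finitely many $M$.

*Proof of the lower bounds in Theorems 1 and 2.* Apply Proposition 2 with $t_\ell=\min\{B,R_\ell\}/\Psi$. These numbers have product $d$. We obtain $\lambda\le CL/\Psi$, and Lemma 1(b) applies with $\rho=CLB/\Psi$. So the network is stable for every $\eta\le c\Psi/L$.

For finite $n$, the same network interpolates the sample, and almost surely every $g(x_i)$ lies in the range of $H$. On that range $H$ is positive definite, and the empirical versions of $H$ and $\mathbb E[\|g\|^2gg^\top]$ converge to their Gaussian values. So with probability tending to one, the hypotheses of Lemma 1(b) hold for the sample with $2\lambda$ and $2\rho$. ∎

## C Proofs for Flat Minimizers

*Proof of Theorem 3.* By (6) and the inequality of arithmetic and geometric means, every minimizer satisfies $T^L\ge c^Ld\,(L-2)^{L-2}$, with $0^0=1$. Hence $T^*\ge cLd^{1/L}$. Proposition 2 with every $t_\ell$ equal to $t=d^{1/L}$ gives the matching upper bound.

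(i) Use $m$, $\omega$ and $q$ from Proposition 1. Let $v$ be the unit vector whose $W_1$-component is zero and whose $W_2$-component is $m^\top/\omega$. Then $\langle g,v\rangle=\omega q$. For Gaussian inputs, $\mathbb Eq=(2\pi)^{-1/2}$, and $\mathbb Eq^4\le3/2$ by convexity. In particular,

$$\|Hv\|\ge v^\top Hv=\omega^2\,\mathbb Eq^2\ge\omega^2/(2\pi).$$

The quantity $\|g\|^2$ is a sum of terms of the forms $W_{2,1,j}^2\,\sigma'(z_{1,j})\|x\|^2$ and $\sigma(z_{1,j})^2$. Each has $L^2$ norm at most $\sqrt6$ times its mean, so $(\mathbb E\|g\|^4)^{1/2}\le\sqrt6\,T$. Cauchy–Schwarz then gives $\mathbb E[\langle g,v\rangle^2\|g\|^2]\le3\omega^2T$. Using (7) and $T^*\le C\sqrt d$,

$$B_{\rm loc}(\mathbf w)\le\frac{12\pi^2T}{\omega^2}\le\frac{CT^2}d\le C\Big(\frac T{T^*}\Big)^2 .$$

(ii) Take the network of Proposition 2 with every $t_\ell=t$. It has $T\le CT^*$ and

$$\lambda\le Ct\,(1/d+1/K+L/K^2).$$

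By (3), $y=\langle W_1^{*\top}\delta_1^*,x\rangle$, and $\delta_1^*$ is locally constant almost everywhere. So $\nabla_xy=W_1^{*\top}\delta_1^*$ almost everywhere, which forces $\|\delta_1^*\|\ge\beta$. Thus $\|g\|^2\ge\beta^2t\|x\|^2/d$, and (15) gives

$$\mathbb E[\langle g,v\rangle^2\|g\|^2]\ge\beta^2t\;v^\top Hv .$$

Since $\|Hv\|^2\le\lambda\,v^\top Hv$, we conclude that $B_{\rm loc}(\mathbf w)\ge\beta^2t/\lambda$.

(iii) In (6), bound the first factor by $T$, and the factor of layer $\ell\ge2$ by $R_\ell\lambda\le2R_\ell/\eta$. The claim follows because $\prod_{\ell\ge2}R_\ell=K^{2(L-2)}$. ∎
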